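# Fisher-Information Privacy for Nonlinear Queries: A Converse of the Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server answers a nonlinear vector-valued query with data-dependent noise, and leakage is measured by the weighted trace of the Fisher information matrix. For every log-concave weight, the optimal trade-off between leakage and mean squared error is determined up to one logarithmic factor. It is the value of a convex problem involving the nuclear norm of the Jacobian. A similar characterization, up to a polylogarithmic factor and a threefold change of radius, is proved for noise confined to a ball. The policies are built by resampling the database at a sequence of scales, and they apply to nonlinear dynamical systems. Without log-concavity, the characterization is shown to fail by a power of the dimension.

## 1 Introduction

Many useful releases are nonlinear and high-dimensional. Examples are fitted parameters, learned features, and the trajectory of a physical system. A server publishing such a quantity needs to know how much it must reveal to reach a given accuracy.

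Farokhi and Sandberg [1] formulated this question as the minimization of Fisher information over noise distributions. They obtained explicit policies for linear queries and for scalar queries. For nonlinear vector queries they derived a partial differential equation, which they left unsolved, and they proposed nonlinear dynamical systems as future work.

For a linear query $Cx$, their Gaussian policy has covariance proportional to $(CC^\top)^{1/2}$, and its cost is governed by the nuclear norm of $C$. It is tempting to replace $C$ by the Jacobian at the true database. However, the covariance then carries information about the database, and this leakage is not controlled by the size of the Jacobian. A fixed covariance avoids the leakage but can lose a power of the dimension.

This paper shows that the nuclear norm nevertheless governs nonlinear queries at every accuracy level, provided that the weight on databases is log-concave. This includes uniform weights on convex sets and Gaussian weights. The lower bound is a form of the Cramér–Rao inequality. The main contribution is a policy that nearly attains it, without any control of second derivatives.

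Fisher information has been used to evaluate given mechanisms for nonlinear models and encoders [2–4]. Noise shaped by the averaged second moment of the Jacobian is studied in [5], and near-optimality of Gaussian noise for unbiased private mean estimation is proved in [6]. Leakage through a data-dependent noise level is familiar from smooth sensitivity [7]. I know of no earlier policy for general nonlinear vector queries whose Fisher cost is within a subpolynomial factor of the optimum.

The proofs use three known ingredients: a vector-valued Gaussian isoperimetric inequality [8], monotonicity of relative Fisher information under Gaussian noise [9], and the argument behind the quantum union bound [10]. The resampling step modifies the proximal sampler [11]. What is new is the multiscale policy, the recursion that turns local bounds on mutual information into a bound on Fisher information, and the passage to hard constraints.

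Section 2 formulates the problems, and Section 3 gives the policy and the main results. Section 4 treats dynamical systems. Section 5 shows why the weight matters, and Section 6 concludes. Proofs are in the appendices.

## 2 Background and Problem Formulation

The database is a point $x$ of an open convex set $\mathcal X\subseteq\mathbb R^n$. The query is $f:\mathcal X\to\mathbb R^m$, with Jacobian $F=Df$, and the response is $y=f(x)+w$. The weight $p$ is a positive probability density on $\mathcal X$. Expectations treat $x$ as distributed according to $p$, although $p$ need not be anyone's prior.

The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm (the sum of the singular values) is $\|\cdot\|_*$. Mutual information is denoted by $I(\cdot\,;\cdot)$.

**Assumption 1.** The weight $p$ is log-concave.

**Assumption 2.** The query $f\in L^2(p)$ is locally Lipschitz and nonconstant, and $S:=\mathbb E\|F(x)\|_F^2<\infty$.

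A *policy* is a conditional density $q(y|x)$, with respect to some measure $\nu$, such that $x\mapsto\sqrt{q(\cdot|x)}$ belongs to $W^{1,2}_{\rm loc}(\mathcal X;L^2(\nu))$. This relaxes the smoothness and positivity required in [1]. Its Fisher information matrix $\mathcal I(x)$ has trace $4\int|\nabla_x\sqrt q|^2\,d\nu$, which cannot increase under post-processing. Set
$$\mathcal J=\mathbb E\operatorname{Tr}\mathcal I(x),\qquad \mathcal Q=\mathbb E|y-f(x)|^2 .$$

**Problem 1.** For $\varrho>0$, find $V(\varrho)=\inf(\mathcal J+\varrho\mathcal Q)$ over all policies.

**Problem 2.** For $r>0$, find $V_{\rm b}(r)=\inf\mathcal J$ over policies with $|y-f(x)|\le r$ almost surely, for every $x$.

These are Problems 3 and 2 of [1], respectively, with a ball as the constraint set in the latter. They will be compared with two convex problems over weakly differentiable maps $g:\mathcal X\to\mathbb R^m$:
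$$R(\varrho)=\inf_g\Big\{2\sqrt\varrho\,\mathbb E\|Dg\|_*+\varrho\,\mathbb E|f-g|^2\Big\},\qquad R_{\rm b}(r)=\inf_{|f-g|\le r}\frac{\mathbb E\|Dg\|_*^2}{r^2}.$$
The first is a nuclear-norm version of total variation denoising [12].

**Proposition 1.** For any weight, $V(\varrho)\ge R(\varrho)$ and $V_{\rm b}(r)\ge R_{\rm b}(r)$.

*Proof.* Take a policy of finite cost. Let $g(x)=\mathbb E[y|x]$ and $s=\nabla_x\log q$. Then $Dg=\mathbb E[(y-g)s^\top|x]$; for unbounded $y$, this follows by truncation and dominated convergence. Since $\|vs^\top\|_*=|v||s|$,
$$\|Dg(x)\|_*^2\le \mathbb E\big[|y-g(x)|^2\,\big|\,x\big]\operatorname{Tr}\mathcal I(x).\tag{1}$$
The first claim follows from $\mathcal Q=\mathbb E|y-g|^2+\mathbb E|f-g|^2$ and the arithmetic–geometric mean inequality. In Problem 2, $|f-g|\le r$ and the conditional variance in (1) is at most $r^2$. ∎

## 3 Privacy-Preserving Policy

Fix a map $g$, numbers $a,t>0$, and an integer $L\ge1$. Put $t_j=2^jt$. Below, $N_j$ and $Z_j$ are independent standard Gaussian vectors.

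**Algorithm 1.**

1. Form $u_0=x+\sqrt t\,N_0$. Draw $x^0$ from the density proportional to $p(v)e^{-|u_0-v|^2/2t}$.
2. For $j=1,\dots,L$, form
$$u_j=x^{j-1}+\sqrt{t_j}\,N_j,\qquad z_j=a\sqrt{t_j}\,g(x^{j-1})+Z_j .$$
Draw $x^j$ from the density proportional to
$$p(v)\exp\Big(-\frac{|u_j-v|^2}{2t_j}-\frac{|z_j-a\sqrt{t_j}\,g(v)|^2}{2}\Big).$$
3. Output $\hat x=x^L$.

Each step draws from a posterior, so it is reversible with respect to $p$. As $j$ grows, the algorithm retains less about the position and more about the value of $g$. For linear $g$, a direction with singular value $\sigma$ in the range of scales covered receives total variance of order $1/(a\sigma)$. This is the allocation found in [1, Theorem 4], but the algorithm reaches it without identifying any singular directions.

**Theorem 1.** Let Assumption 1 hold. Let $g\in L^2(p)$ be weakly differentiable, with values in a separable Hilbert space, and let $\Lambda>\mathbb E\|Dg\|_*$. Algorithm 1, run with a suitable smooth finite-dimensional approximation of $g$, gives a policy $x\mapsto\hat x$ with
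$$\mathcal J\le5La\Lambda+\frac{n}{2^Lt},\qquad \mathbb E|g(\hat x)-g(x^0)|^2\le\frac{4L\Lambda}{a}.\tag{2}$$
If $p(x)e^{\kappa|x|^2/2}$ is log-concave for some $\kappa>0$ and $2^Lt\ge1/\kappa$, omitting $u_L$ from the last step removes the term $n/(2^Lt)$.

*Proof.* See Appendix B. ∎

The product of the two main terms in (2) is $20L^2\Lambda^2$, so Theorem 1 is a converse of (1). It gives the main result.

**Theorem 2.** Under Assumptions 1 and 2, for every $\varrho>0$,
$$R(\varrho)\le V(\varrho)\le46\,L\,R(\varrho),\qquad L=\Big\lceil\log_2\Big(2+\frac{n\varrho S}{R(\varrho)^2}\Big)\Big\rceil .$$
The upper bound is achieved by $y=f(\hat x)$, with $\hat x$ from Algorithm 1. If $p(x)e^{\kappa|x|^2/2}$ is log-concave, one may instead take
$$L=\big\lceil\log_2\big(2+\varrho S/(\kappa R(\varrho))\big)\big\rceil,$$
which involves neither $n$ nor $m$. Moreover,
$$\lim_{\varrho\to\infty}V(\varrho)/\sqrt\varrho=2\,\mathbb E\|F(x)\|_* .\tag{3}$$

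*Proof.* See Appendix C. ∎

**Remark 1.** Step 1 alone, with the best $t$, guarantees a cost of $\sqrt{8n\varrho S}$. Thus $L$ is of the order of the *logarithm* of the factor by which this guarantee exceeds the lower bound.

**Remark 2.** The response is the exact answer for a synthetic database. It therefore satisfies every constraint that true answers satisfy. The leakage bound holds even if $\hat x$ itself is published.

Algorithm 1 may be inaccurate on a small set of databases. Repairing these sets one after another gives a hard guarantee.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\|F\|_F\le B$ on $\mathcal X$, and suppose $R_{\rm b}(r)>0$. Then, for an absolute constant $C$,
$$R_{\rm b}(r)\le V_{\rm b}(r),\qquad V_{\rm b}(3r)\le C\ell^{11}R_{\rm b}(r),\qquad \ell=\log\Big(3+n+\frac{mB^2}{r^2R_{\rm b}(r)}\Big).$$

*Proof.* See Appendix D. ∎

## 4 Extensions to Dynamic Estimation

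Consider a system $x[k+1]=\varphi(x[k])$ with private initial state $x[0]=x$ and outputs $h(x[k])$, $0\le k\le T$. Assume that $\varphi$ and $h$ are continuously differentiable. The query is $f=(h\circ\varphi^k)_{k=0}^T$, and $F^\top F$ is the observability Gramian of the linearization along the trajectory:
$$\mathcal O_T(x)=\sum_{k=0}^T D(h\circ\varphi^k)(x)^\top D(h\circ\varphi^k)(x).$$

**Corollary 1.** Under Assumptions 1 and 2, the server can replace the initial state once, using Algorithm 1, and then report the noise-free outputs of the system started at $\hat x$. This is optimal within the factor $46L$ among all policies, including noncausal and state-dependent ones. As $\varrho\to\infty$, the optimal cost is asymptotic to
$$2\sqrt\varrho\;\mathbb E\operatorname{Tr}\big(\mathcal O_T(x)^{1/2}\big).$$

*Proof.* Apply Theorem 2, noting that $\|F\|_*=\operatorname{Tr}(\mathcal O_T^{1/2})$. ∎

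Thus the structure found for linear systems in [1, Theorem 4], a single perturbation propagated by the dynamics, remains nearly optimal for nonlinear systems. Observability is not required.

## 5 Discussion

Dependence of the noise on the database is essential. Independent noise with covariance $\Sigma$ has Fisher information matrix at least $\Sigma^{-1}$. Its cost is therefore at least
$$\operatorname{Tr}(\Sigma^{-1}\mathbb EFF^\top)+\varrho\operatorname{Tr}\Sigma\ge2\sqrt\varrho\operatorname{Tr}\big((\mathbb EFF^\top)^{1/2}\big).$$
Let $p$ be uniform on $(0,1)$, and let $F$ be the $j$-th coordinate vector on the $j$-th of $m$ equal subintervals. This bound is then $2\sqrt{\varrho m}$, whereas (3) gives $V(\varrho)\sim2\sqrt\varrho$.

One might also expect a query to be cheap whenever all its linearizations are cheap. Without an assumption on the weight, this is false.

**Theorem 4.** For each $n$ there are a Lipschitz query $f:(-2,2)^n\to\mathbb R^n$, a product weight $p$, and $\varrho>0$ such that
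$$2\sqrt\varrho\,\|F(x)\|_*\le66\ \text{ almost everywhere},\qquad V(\varrho)\ge n^{1/3}/128 .$$

*Proof.* See Appendix E. ∎

Here every linearization has optimal cost at most $66$, and the upper bound of Theorem 2 would be $O(\log n)$. Hence Assumption 1 cannot be dropped. Nor can the average over $x$ be replaced by a supremum, since a supremum dominates every weighted average.

## 6 Conclusions and Future Work

For log-concave weights, the Cramér–Rao inequality accounts for the cost of answering a nonlinear query, up to logarithmic factors. Three questions are left open: whether those factors can be removed, whether Theorem 3 has an analogue for general convex constraint sets, and when the policy can be sampled efficiently. No running-time bound is claimed here.

## Appendix A. Useful Inequalities

**Proposition 2.** Let $\xi\in\mathbb R^n$ and $Z\in\mathbb R^m$ be standard Gaussian vectors with an arbitrary joint law. For every bounded Lipschitz $h:\mathbb R^n\to\mathbb R^m$,
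$$\mathbb E\langle Z,h(\xi)\rangle\le\mathbb E\|Dh(\xi)\|_* .$$

This is a form of the result in [8] that Brenier rearrangement does not increase Gaussian nuclear variation. It is not claimed as new. Since [8] is a recent preprint, a proof is included in Appendix F.

Write $x_t=x+W_t$, where $W$ is a Brownian motion independent of all other variables. By Assumption 1, the law of $x$ given $x_t=u$ has a log-concave density relative to a Gaussian of covariance $t\,\mathrm{Id}$. Caffarelli's theorem [13] states that such a law is the image of the standard Gaussian under a $\sqrt t$-Lipschitz map. Denote this map by $T_u$.

**Lemma 1.** Let $g$ be smooth and compactly supported, with $\mathbb E\|Dg\|_*\le\Lambda$. Let $z=\alpha g(x)+Z$, where $\alpha>0$ and $Z$ is an independent standard Gaussian vector. Then
$$\mathbb E\big|g(x)-\mathbb E[g(x)|x_t,z]\big|^2\le\frac{\sqrt t\,\Lambda}{\alpha},\qquad I(z;x|x_t)\le\alpha\sqrt t\,\Lambda .$$

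*Proof.* Condition on $x_t=u$. Let $X=g(x)$, and let $X'$ be a conditionally independent copy of $X$ given $z$. Then $Z'=z-\alpha X'$ is standard Gaussian, and
$$\mathbb E\langle Z',X\rangle=\alpha\,\mathbb E\langle X-X',X\rangle=\alpha\,\mathbb E|X-\mathbb E[X|z]|^2 .$$
Proposition 2, applied to $g\circ T_u$, bounds the left side by $\sqrt t\,\mathbb E[\|Dg\|_*\,|\,x_t=u]$. Averaging over $u$ proves the first claim. By [14], the derivative of $I(z;x|x_t)$ in $\alpha$ is $\alpha$ times the mean squared error. Integration proves the second. ∎

For a random variable $c$ jointly distributed with $x$, let $h_t(c,u)=p_t(u|c)/p_t(u)$, where $p_t$ denotes the density of $x_t$. Put $J_t(c)=\mathbb E|\nabla_u\log h_t(c,x_t)|^2$.

**Lemma 2.** $J_t(c)\le2I(c;x|x_t)/t$ and $I(c;x_t|x_{3t/2})\le\frac12I(c;x|x_t)$.

*Proof.* First, $J_t(c)$ is nonincreasing in $t$, as shown in [9]. Here is a short argument. For $s<t$ and a fixed value of $c$, with expectations under the unconditioned law of the process,
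$$h_t(u)=\mathbb E[h_s(x_s)|x_t=u],\qquad \nabla h_t(u)=\frac{\operatorname{Cov}(h_s(x_s),x_s\,|\,x_t=u)}{t-s}.$$
Since $p_s$ is log-concave, this conditional law is a $\sqrt{t-s}$-Lipschitz image of a Gaussian. The identity
$$\operatorname{Cov}(\phi(\xi),\psi(\xi))=\int_0^1\mathbb E\big\langle\nabla\phi(\xi),\nabla\psi(\tau\xi+\sqrt{1-\tau^2}\,\xi')\big\rangle\,d\tau,$$
for independent standard Gaussians $\xi,\xi'$, then gives $|\nabla h_t(u)|\le\mathbb E[|\nabla h_s|\,|\,x_t=u]$. By Cauchy–Schwarz, $|\nabla h_t|^2/h_t\le\mathbb E[|\nabla h_s|^2/h_s\,|\,x_t]$. Integrating proves monotonicity.

De Bruijn's identity, applied with and without conditioning on $c$, gives
$$I(c;x_s|x_t)=\tfrac12\int_s^tJ_\tau(c)\,d\tau .$$
Since $I(c;x|x_t)\ge I(c;x_s|x_t)$ for all $s<t$, it follows that $I(c;x|x_t)\ge tJ_t(c)/2$. Also $I(c;x_t|x_{3t/2})\le tJ_t(c)/4$. ∎

**Lemma 3.** Let $x^0$ be produced by Step 1, and let $G$ be locally Lipschitz with values in a Hilbert space. Then $\mathbb E|G(x^0)-G(x)|^2\le2t\,\mathbb E\|DG\|_F^2$. If $\|DG\|_F\le A_1+A_2$ for nonnegative functions $A_1,A_2$, then
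$$\mathbb P\{|G(x^0)-G(x)|>\tfrac1{10}\}\le C\big(t^2\,\mathbb EA_1^4+t\,\mathbb EA_2^2\big).$$

*Proof.* Condition on $u_0=u$. By exhausting $\mathcal X$ with compact convex sets, $G$ may be assumed Lipschitz. Write $x=T_u(\xi)$ and $x^0=T_u(\xi')$ with $\xi,\xi'$ independent. The first claim is the Gaussian Poincaré inequality.

For the second, use the Maurey–Pisier path [15], $\xi_\theta=\xi\cos\theta+\xi'\sin\theta$. Its velocity is standard Gaussian and independent of $\xi_\theta$. Hence
$$|G(x^0)-G(x)|\le\sqrt t\int_0^{\pi/2}(A_1+A_2)(T_u(\xi_\theta))\,\zeta_\theta\,d\theta,$$
where $\mathbb E[\zeta_\theta^2|\xi_\theta]\le1$ and $\mathbb E[\zeta_\theta^4|\xi_\theta]\le3$. Apply Markov's inequality to the fourth power of the $A_1$ term and to the square of the $A_2$ term. ∎

## Appendix B. Proof of Theorem 1

*Reduction to smooth maps.* Compose $g$ with the projection onto a large finite-dimensional ball. This does not increase the nuclear norm of the derivative.

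Next, precompose with $x\mapsto x_*+\theta(x-x_*)$, where $x_*\in\mathcal X$ and $\theta<1$. By log-concavity, this contraction sends $p$ to a density at most $\theta^{-n}(\|p\|_\infty/p(x_*))^{1-\theta}p$, and the factor tends to one as $\theta\uparrow1$. The resulting map is bounded and defined near $\overline{\mathcal X}$, so it can be cut off and mollified.

This gives smooth compactly supported maps $g_k\to g$ in $L^2(p)$ with $\limsup\mathbb E\|Dg_k\|_*<\Lambda$. Both $x^0$ and $\hat x$ have law $p$, so the strict inequality absorbs the approximation error. Assume from now on that $g$ is such a map.

*Accuracy.* Let $\Pi_j$ be the Markov operator of the step from $x^{j-1}$ to $x^j$. It is self-adjoint on $L^2(p)$, and
$$\langle v,\Pi_jv\rangle=\mathbb E\big|\mathbb E[v(x^{j-1})|u_j,z_j]\big|^2.$$
Thus $0\le\Pi_j\le1$, and Lemma 1 gives $\langle g,(1-\Pi_j)g\rangle\le\Lambda/a$.

The errors add as in [10]. Put $v_0=g$, $v_j=\Pi_jv_{j-1}$, and $\Delta=\langle g,g-v_L\rangle$. Since $\Pi_j^2\le\Pi_j$,
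$$\sum_j\langle v_{j-1},(1-\Pi_j)v_{j-1}\rangle\le\|g\|^2-\|v_L\|^2\le2\Delta .$$
By Cauchy–Schwarz,
$$\Delta=\sum_j\langle g,(1-\Pi_j)v_{j-1}\rangle\le\sqrt{L\Lambda/a}\,\sqrt{2\Delta}.$$
Therefore $\mathbb E|g(\hat x)-g(x^0)|^2=2\Delta\le4L\Lambda/a$.

*Privacy.* For $0\le j<L$, define
$$k_j=I\big(\hat x;x^j\,\big|\,x^j+W_{t_j}\big)/t_j .$$
The key claim is
$$k_{j-1}\le k_j+(1+\sqrt2)a\Lambda,\qquad1\le j<L.\tag{4}$$
Abbreviate $v=x^{j-1}$, $u=u_j$, $z=z_j$, and $M=u-v$. Let $N$ be an independent centered Gaussian vector with covariance $t_{j-1}\mathrm{Id}$. The chain rule gives
$$I(\hat x;v|v+N)\le I(z;v|v+N)+I(\hat x;v|v+N,z).\tag{5}$$
By Lemma 1, the first term is at most $a\sqrt{t_jt_{j-1}}\,\Lambda$. For the second,
$$\begin{aligned}
I(\hat x;v|v+N,z)&\le I(\hat x;v|v+N,z,M)\\
&=I(\hat x;u|u+N,z,M)\\
&\le I(\hat x;u,M|u+N,z)\\
&=I(\hat x;u|u+N,z)\le I(\hat x,z;u|u+N).
\end{aligned}$$
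The first line holds because $M$ is independent of $(v,N,z)$. The second is a change of variables. The equality in the last line holds because $\hat x$ is independent of $(M,N)$ given $(u,z)$.

By reversibility, $u-x^j$ and $z-a\sqrt{t_j}g(x^j)$ are independent Gaussian vectors, with covariances $t_j\mathrm{Id}$ and $\mathrm{Id}$, and they are independent of $(x^j,\hat x)$. Lemma 2 therefore applies to $x^j$ with $c=(\hat x,z)$:
$$I(\hat x,z;u|u+N)\le\tfrac12I(\hat x,z;x^j|u)\le\tfrac12\big(I(\hat x;x^j|u)+I(z;x^j|u)\big)\le\tfrac{t_j}2(k_j+a\Lambda).$$
The middle step uses that $z$ is independent of $(\hat x,u)$ given $x^j$, and the last uses Lemma 1. Substituting into (5) and dividing by $t_{j-1}=t_j/2$ proves (4).

To start the recursion, use the same notation with $j=L$. Since $\hat x$ is generated from $(u,z)$,
$$t_{L-1}k_{L-1}\le I(u;v|v+N)+I(z;v|v+N)\le\tfrac n2\log\tfrac32+a\sqrt{t_Lt_{L-1}}\,\Lambda .$$
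Hence $k_{L-1}\le n/(2t_L)+\sqrt2\,a\Lambda$, and (4) gives $2k_0\le n/t_L+5La\Lambda$.

Finally, take $c=\hat x$ in Lemma 2, with $x^0$ in place of $x$. The density of $\hat x$ given $u_0$, relative to $p$, is $h_t(\hat x,u_0)$. The policy therefore has density $q(\hat x|x)=\mathbb E_{N_0}h_t(\hat x,x+\sqrt tN_0)$. By Cauchy–Schwarz, $|\nabla_xq|^2/q\le\mathbb E_{N_0}[|\nabla h_t|^2/h_t]$. Integrating gives $\mathcal J\le J_t(\hat x)\le2k_0$, which proves (2).

If $pe^{\kappa|x|^2/2}$ is log-concave and $t_L\ge1/\kappa$, then $p$ itself is a $\sqrt{t_L}$-Lipschitz image of the Gaussian. The first bound of Lemma 1 then holds without conditioning on $u_L$. Omitting $u_L$ thus preserves the accuracy estimate and removes the term $I(u;v|v+N)$. ∎

## Appendix C. Proof of Theorem 2

The functional $\mathbb E\|Dg\|_*$ is the supremum of $-\int\langle g,\operatorname{div}(pM)\rangle\,dx$ over smooth compactly supported matrix fields $M$ of operator norm at most one. It is therefore lower semicontinuous in $L^2(p)$. In particular, $R=R(\varrho)>0$, because $f$ is nonconstant.

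The lower bound is Proposition 1. For the upper bound, choose $g$ whose objective value is less than $2R$. Apply Theorem 1 with
$$\Lambda=R/\sqrt\varrho,\qquad a=\sqrt\varrho,\qquad t=R/(\varrho S).$$
Either choice of $L$ gives $\mathcal J\le(5L+1)R$. Write
$$f(\hat x)-f(x)=(f-g)(\hat x)+\big(g(\hat x)-g(x^0)\big)+(g-f)(x^0)+\big(f(x^0)-f(x)\big).$$
By (2) and Lemma 3, $\varrho\mathcal Q\le4(2R+4LR+2R+2R)$. The total cost is at most $(21L+25)R\le46LR$.

To prove (3), note that $R(\varrho)\le2\sqrt\varrho\,\mathbb E\|F\|_*$, so near-minimizers $g$ converge to $f$ as $\varrho\to\infty$. Lower semicontinuity gives $\liminf R(\varrho)/\sqrt\varrho\ge2\mathbb E\|F\|_*$.

Conversely, let $\Sigma=(\tilde F\tilde F^\top+\eta^2\mathrm{Id})^{1/2}$, where $\tilde F$ is a smooth compactly supported matrix field. Gaussian noise with covariance $\Sigma(x)/\sqrt\varrho$ has cost
$$\sqrt\varrho\;\mathbb E\big[\operatorname{Tr}(F^\top\Sigma^{-1}F)+\operatorname{Tr}\Sigma\big]+\tfrac12\sum_i\mathbb E\operatorname{Tr}\big((\Sigma^{-1}\partial_i\Sigma)^2\big).\tag{6}$$
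The last term is finite and does not depend on $\varrho$. Divide by $\sqrt\varrho$ and let $\varrho\to\infty$, then $\tilde F\to F$ in $L^2(p)$, and then $\eta\to0$. The result is $2\mathbb E\|F\|_*$. ∎

## Appendix D. Proof of Theorem 3

Only the upper bound remains. Rescale the response so that $r=1$, and write $R=R_{\rm b}(1)$. By Meyers–Serrin mollification and continuity of $f$, there is a smooth $g$ on $\mathcal X$ with $|g-f|\le3/2$ and $\mathbb Eb^2\le2R$, where $b=\|Dg\|_*$.

For a small absolute constant $c\le1/3$, set
$$K=\lceil\ell\rceil,\quad \epsilon=\frac c{K^4},\quad \delta_k=\epsilon^k,\quad \tau_k=\frac{c\,\delta_k}{K^2R},\quad \theta_k=\frac12-\frac k{4K}.$$
Let $k_*$ be the first $k\ge0$ with $\delta_k\le R/(mB^2)$. Then $k_*\le K$.

Define $\psi(v)=\cos^2(\pi|v|/2)$ for $|v|\le1$, and $\psi(v)=0$ otherwise. Policies $q_1,\dots,q_{k_*}$ will be obtained from Theorem 1, with $t=\tau_j$ for $q_j$. Their acceptance probabilities are
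$$s_j(x)=\mathbb E_{q_j}\big[\psi(g(\hat x)-g(x))\,\big|\,x\big],\qquad \sigma_k=\max_{j\le k}s_j,\qquad\sigma_0=0 .$$
The policy $q_j$ sees $x$ only through $x+\sqrt{\tau_j}N_0$, and $\psi$ is $2$-Lipschitz with values in $[0,1]$. Hence
$$|\nabla\sigma_k|\le\tau_k^{-1/2}+2b .\tag{7}$$

*Covering most databases.* The policies are chosen inductively so that $E_k=\{\sigma_k<\theta_k\}$ has probability at most $\delta_k$. This is trivial for $k=0$. Suppose it holds for some $k<k_*$.

Let $\Phi$ be the feature map of the Gaussian kernel, so that $\langle\Phi(v),\Phi(v')\rangle=e^{-|v-v'|^2/2}$. It is $1$-Lipschitz and takes values in the unit sphere of a Hilbert space. Put
$$\chi=\min\{1,4K(\theta_k-\sigma_k)_+\},\qquad G=\chi\,\Phi(g).$$
By (7), $\|DG\|_*\le A_1+A_2$, where $A_1=4K\tau_k^{-1/2}\mathbf 1_{E_k}$ and $A_2=9Kb\,\mathbf 1_{E_k}$. Cauchy–Schwarz gives
$$\mathbb E\|DG\|_*<\Lambda:=C_1K^2\sqrt{\delta_kR},$$
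with $C_1\ge1$ depending only on $c$.

Apply Theorem 1 to $G$ with $t=\tau_{k+1}$, $L=\lceil\log_2(2n/\delta_k)\rceil$, and $a=4L\Lambda/(c\delta_{k+1})$. Since $k<k_*$, we have $L=O(\ell)$. The resulting policy $q_{k+1}$ satisfies
$$\mathbb E|G(\hat x)-G(x^0)|^2\le c\,\delta_{k+1},\qquad \mathcal J(q_{k+1})\le\frac{21L^2\Lambda^2}{c\,\delta_{k+1}}\le C\ell^{10}R.\tag{8}$$

Let $x\in E_{k+1}$. Then $\chi(x)=1$ and $s_{k+1}(x)<1/2$. Since $\psi(v)>0.85$ for $|v|\le1/4$, the event $|g(\hat x)-g(x)|>1/4$ has conditional probability greater than $1/3$. On this event, whatever the value of $\chi(\hat x)$,
$$|G(\hat x)-G(x)|^2\ge1-\langle\Phi(g(\hat x)),\Phi(g(x))\rangle^2\ge1-e^{-1/16}>\tfrac1{25}.$$
Lemma 3 and (8) now give
$$\mathbb P(E_{k+1})\le3\,\mathbb P\{|G(\hat x)-G(x)|>\tfrac15\}\le C_2\big(K^4\epsilon^2\delta_k+K^2\tau_{k+1}R+c\,\delta_{k+1}\big)=3C_2c\,\delta_{k+1}.$$
The constant $C_2$ does not depend on $c$. Choosing $c\le1/(3C_2)$ completes the induction.

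*Assembling the policy.* Let $\gamma$ be the product squared-cosine density of [1, Corollary 1] on $[-m^{-1/2},m^{-1/2}]^m$. It is supported in the unit ball and has Fisher information matrix $\pi^2m\,\mathrm{Id}$. Put $\omega=(1-4\sigma_{k_*})_+$, which vanishes outside $E_{k_*}$. Define
$$v_0(x)=\omega(x)\sqrt{\gamma(\cdot-f(x))},\qquad v_j(x)=\sqrt{q_j(\cdot|x)\,\psi(g(\cdot)-g(x))}\quad(1\le j\le k_*).$$
Regard $v=(v_0,\dots,v_{k_*})$ as an element of a direct sum of $L^2$ spaces. For every $x$,
$$\|v(x)\|^2=\omega^2+\sum_js_j\ge\tfrac18 .$$
Draw a point from the density $v(x)^2/\|v(x)\|^2$. In component $0$, release that point. In any other component, release its image under $g$. The response is always within $5/2$ of $f(x)$.

The Fisher trace of this draw is at most $4\|\nabla v\|^2/\|v\|^2\le32\|\nabla v\|^2$. For $j\ge1$, with $\mathcal I_j$ the Fisher information matrix of $q_j$,
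$$\|\nabla v_j\|^2\le\tfrac12\operatorname{Tr}\mathcal I_j+\tfrac{\pi^2}2b^2.$$
Since $s_j=\|v_j\|^2\le1$, we have $|\nabla\omega|\le8\max_{j\ge1}\|\nabla v_j\|$. Finally,
$$\|\nabla v_0\|^2\le|\nabla\omega|^2+\tfrac{\pi^2}4mB^2\,\mathbf 1_{E_{k_*}} .$$
Taking expectations and using (8) gives $\mathcal J\le C\ell^{11}R$. Adding independent smooth noise supported in a ball of radius $1/2$ gives the response a Lebesgue density and keeps the error at most $3$. ∎

## Appendix E. Proof of Theorem 4

Put $b=n^{1/6}$, $\varrho=b^2/n$, and
$$h(s)=\max\{-1,\min\{1,2s\}\},\qquad d(x)^2=\sum_i(1-|x_i|)_+^2 .$$
Define $f(x)=\chi(x)\,(h(x_i))_{i=1}^n$, where $\chi=\min\{1,(2-d/b)_+\}$. Where $\chi>0$, at most $16b^2$ coordinates satisfy $|x_i|<1/2$. Also $|\nabla\chi|\le1/b$. Hence $\|F\|_*\le32b^2+\sqrt n/b=33b^2$, so $2\sqrt\varrho\|F\|_*\le66$.

Let the coordinates be independent, with density $\eta=b^2/(32n)$ on $[-1,1]$ and density $1/2-\eta\ge\eta$ on the rest of $(-2,2)$. Then $\mathbb P\{d>b\}\le\mathbb Ed^2/b^2=1/48$ and $\mathbb P\{|x_i|<1/2\}\le1/32$.

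If $\mathcal Q>n/8$, the cost exceeds $b^2/8$. Otherwise, let $e_i$ be the probability that $\mathbf 1_{y_i>0}\ne\mathbf 1_{x_i>0}$. When $f_i(x)=\operatorname{sign}x_i$, such a mismatch forces $|y_i-f_i(x)|\ge1$. The average of the $e_i$ is therefore at most $1/48+1/32+1/8<1/4$.

Put $\phi_i(x)=\mathbb P\{y_i>0|x\}$. The Cramér–Rao inequality gives $|\partial_i\phi_i|^2\le\mathcal I_{ii}/4$. Consequently,
$$\tfrac12-e_i=\mathbb E[\phi_i\operatorname{sign}x_i]\le\tfrac12\,\mathbb E\int_{-2}^2|\partial_i\phi_i|\,dx_i\le\Big(\frac{\mathbb E\,\mathcal I_{ii}}{4\eta}\Big)^{1/2}.$$
Averaging over $i$ gives $\mathcal J\ge\eta n/4=b^2/128$. ∎

## Appendix F. Proof of Proposition 2

The proof is variational. The use of translations and of a spare Gaussian coordinate follows Milman and Neeman [16]. In this appendix, expectations in $x$ are standard Gaussian.

For a law $\mu$ on $\mathbb R^m$, let $\mathsf W(\mu)$ be the maximum of $\mathbb E\langle Z,Y\rangle$ over couplings of a standard Gaussian $Z$ with $Y\sim\mu$. It is continuous in the quadratic Wasserstein distance.

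Fix $\lambda>0$ and points $z_1,\dots,z_N\in\mathbb R^m$. For a probability vector $q(x)$ with $\sqrt{q_i}$ in the Gaussian Sobolev space $W^{1,2}$, put $\bar z=\sum q_iz_i$, $w_i=z_i-\bar z$, $s_i=\nabla\log q_i$, and
$$J=\mathbb E\sum q_i|s_i|^2,\qquad Q=\mathbb E\sum q_i|w_i|^2,\qquad H=-\mathbb E\sum q_i\log q_i .$$
Identify $\mathbb Eq$ with a law on the points $z_i$. It suffices to prove
$$\mathcal E(q):=J+\lambda^2Q+2H\ge2\lambda\,\mathsf W(\mathbb Eq).\tag{9}$$
Indeed, apply the Gaussian policy in (6) to $h$, with $\varrho=\lambda^2$. Project its output onto a ball containing the range of $h$, and round to a $1/\lambda$-net of that ball. This does not increase Fisher information, adds $O(\sqrt\lambda)$ to the cost, and gives $H=O(\log\lambda)$. Divide (9) by $2\lambda$ and take limits as after (6). This yields $\mathsf W(\operatorname{law}h(\xi))\le\mathbb E\|Dh\|_*$.

To prove (9), add dummy coordinates so that $n\ge N$. For fixed $\mu$ and $M$, the functional $\mathcal E(q)+M|\mathbb Eq-\mu|^2$ has a minimizer, by the compact Gaussian Sobolev embedding. It is enough to prove (9) for these minimizers and let $M\to\infty$. Fix one, and discard labels of zero mass. Write
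$$\Sigma=\sum q_iw_iw_i^\top,\qquad\mathcal I=\sum q_is_is_i^\top,\qquad A=\mathbb E\|D\bar z\|_F^2,$$
and note that $D\bar z=\sum q_iw_is_i^\top$.

*Step 1: there is a spare coordinate.* The linear map $e\mapsto\mathbb E[\langle e,x\rangle q]$ has rank at most $N-1$. After a rotation, $\mathbb E[x_1q]=0$. Consider the competitors $q(\sqrt{1-\tau^2}x_1+\tau\zeta,x_2,\dots,x_n)$, and average their costs over a standard Gaussian $\zeta$. The average of $\mathcal E$ is $\mathcal E(q)-\tau^2\mathbb E\mathcal I_{11}$. By the Hermite expansion, the average penalty increases by at most $M\tau^4$. Letting $\tau\to0$ shows that $q$ does not depend on $x_1$.

*Step 2: tilt in that coordinate.* Let $\phi$ be smooth and odd, with $\phi,\phi'$ bounded, and let $e\in\mathbb R^m$. The competitor $q_i(1+\epsilon\phi(x_1)\langle w_i,e\rangle)$ has the same masses. Terms of first order in $\epsilon$ vanish. The coefficients of $\epsilon^2$ in $J$, $Q$, and $2H$ are, respectively,
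$$\mathbb E\phi^2\,\mathbb E|D\bar z^\top e|^2+\mathbb E\phi'^2\,\mathbb E[e^\top\Sigma e],\qquad-\mathbb E\phi^2\,\mathbb E|\Sigma e|^2,\qquad-\mathbb E\phi^2\,\mathbb E[e^\top\Sigma e].$$
Let $\phi$ tend to the identity in $W^{1,2}$, and sum over an orthonormal basis of vectors $e$. Minimality gives
$$\lambda^2\,\mathbb E\|\Sigma\|_F^2\le A.\tag{10}$$

*Step 3: smooth.* Let $q^\tau$ be the Ornstein–Uhlenbeck evolution of $q$, which preserves masses. Put $K_\tau=\mathbb E\sum q_i^\tau\|\nabla^2\log q_i^\tau\|_F^2$. The standard identities [17] are $J'=-2J-2K_\tau$, $H'=J$, and $Q'=2\mathbb E\|D\bar z^\tau\|_F^2\le2A$. Therefore
$$0\le\mathcal E(q^\tau)-\mathcal E(q)\le2\int_0^\tau(\lambda^2A-K_s)\,ds .$$
To justify the integrated inequality, apply the first two identities to $q_i+\eta$ and let $\eta\downarrow0$, using Fatou's lemma. It follows that $K_\tau\le\lambda^2A$ along a sequence $\tau\downarrow0$.

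Since $\sum q_i^\tau\nabla^2\log q_i^\tau=-\mathcal I^\tau$,
$$K_\tau=\mathbb E\|\mathcal I^\tau\|_F^2+U_\tau,\qquad U_\tau=\tfrac12\mathbb E\sum_{i,j}q_i^\tau q_j^\tau\big\|\nabla^2\log(q_i^\tau/q_j^\tau)\big\|_F^2 .$$
Along a subsequence, $q^\tau$ and $\nabla q^\tau$ converge almost everywhere. Fatou's lemma gives
$$\mathbb E\|\mathcal I\|_F^2+\liminf U_\tau\le\lambda^2A.\tag{11}$$

*Step 4: identify the minimizer.* By (10) and (11),
$$0\le\mathbb E\sum_{i,j}q_iq_j\big(\langle s_i,s_j\rangle-\lambda^2\langle w_i,w_j\rangle\big)^2=\mathbb E\|\mathcal I\|_F^2-2\lambda^2A+\lambda^4\mathbb E\|\Sigma\|_F^2\le-\liminf U_\tau .$$
Thus the sum of squares and $\liminf U_\tau$ both vanish. The terms with $i=j$ give $J=\lambda^2Q$ and $|\nabla q_i|=\lambda q_i|w_i|$. Since $w_i$ is bounded, each $q_i$ is positive and $\log q_i$ is Lipschitz. Then $q^\tau\to q$ locally uniformly, and $\liminf U_\tau=0$ shows that every $\log(q_i/q_j)$ is affine.

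The constant vectors $s_i-s_1$ have the same Gram matrix as the vectors $\lambda(z_i-z_1)$. Hence $q(x)$ has the same law as the probability vector $\pi(Z)$ with $\pi_i\propto e^{\lambda\langle z_i,Z\rangle+c_i}$, for some constants $c_i$. Gaussian integration by parts gives $\mathbb E\langle Z,\sum\pi_iz_i\rangle=\lambda Q$. Consequently,
$$\tfrac12\mathcal E(q)=\lambda^2Q+H=\mathbb E\log\sum_ie^{\lambda\langle z_i,Z\rangle+c_i}-\sum_ic_i\,\mathbb Eq_i\ge\lambda\,\mathsf W(\mathbb Eq).$$
The last step bounds the sum from below by the term selected by an optimal coupling. This proves (9). ∎
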